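\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{fact}{Fact}
\newtheorem{assumption}{Assumption}
\newtheorem{example}{Example}
\newcommand{\indep}{\perp\!\!\!\perp}
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\PP}{\mathbb P}
\DeclareMathOperator{\logit}{logit}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\dist}{dist}

\title{\bf Test-Negative Design Studies without Negative Controls: Identifying a Homogeneous Vaccine Effect under Log-Linear Hidden Confounding}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Test-negative design studies of vaccine effectiveness can be corrected for unmeasured confounding and selection with a negative control exposure and a negative control outcome. Both must satisfy exclusion restrictions that are often in doubt. We show that both restrictions can be traded for structural ones. We keep the assumptions of a homogeneous odds ratio and of no vaccination-by-infection interaction in selection. We add that the confounder has a bounded effect on the log odds of vaccination, which does not interact with a measured variable $W$. We also add that $W$ and infection tilt the law of the confounder exponentially along one light-tailed score, whose distribution is otherwise unrestricted. The causal odds ratios of all vaccination histories are then identified whenever the $W$-specific crude log odds ratios cover a piece of a surface that is not flat. Four histories, such as vaccination status in two seasons, can meet this condition. With three or fewer, bounded crude log odds ratios are compatible with every effect. For a confounder with $k$ classes no tilting assumption is needed: generically, $2k$ histories and $k^2+1$ strata suffice, while $2k-1$ histories fail for any finite number of strata. We give an estimator that is consistent under known bounds on the model, and a root-$n$ estimator for the generic categorical model with enough strata. Their precision can be poor when the surface is nearly flat.
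\end{abstract}

\section{Introduction}

\subsection{Hidden bias in test-negative design studies}

A test-negative design (TND) study estimates vaccine effectiveness (VE) by comparing the vaccination records of patients who test positive for an infection with those of patients who test negative \citep{jackson2013}. Unrecorded traits such as healthcare seeking, occupation and frailty affect who is vaccinated, who is infected and who is tested. The comparison is therefore open to both confounding and selection bias \citep{sullivan2016}.

\citet{li2022a} showed that VE can be identified despite these biases from two auxiliary variables. One is a negative control exposure (NCE) $Z$, which must not affect infection. The other is a negative control outcome (NCO) $W$, which must be unrelated to both exposures given the confounder. They also assume a homogeneous vaccine effect and the existence of a confounding bridge function. \citet{li2022b} developed doubly robust estimation for the odds ratio version of this model.

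The natural candidates for these roles are hard to defend. Last season's influenza vaccine is a suggested NCE, but it can affect this season's risk \citep{mclean2014}. Other diagnoses are suggested NCOs, but a diagnosis can itself prompt vaccination. In addition, an NCE is often binary, and a binary variable cannot be a complete proxy for a trait that varies continuously. This paper asks whether a homogeneous vaccine effect can be recovered when neither variable is a valid negative control.

\subsection{Methods that weaken the negative control conditions}

The double negative control framework of \citet{miao2018} has been relaxed in several ways. \citet{yu2025} allow some candidate NCEs to be invalid, provided that the NCO and at least one NCE are valid. \citet{park2024} use a single proxy of the untreated potential outcome. \citet{kuroki2014} and \citet{vollmer2026} use a single proxy with a known error distribution. \citet{saha2026} recover a categorical confounder from conditionally independent measurements of it. Each of these methods keeps a conditional independence given the latent variable.

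Having several treatments does not by itself give identification \citep{damour2019}, although it can in parametric models \citep{kong2022}. Variation across populations with a common structural parameter identifies test error rates \citep{hui1980} and linear simultaneous equations \citep{rigobon2003}. We use variation of this kind.

Our model is closest to those of classical sensitivity analysis \citep{schlesselman1978,rosenbaum1983,lin1998}, in which the analyst supplies the strength of the confounder. We find that with four vaccination histories the data can determine the bias. The reason is geometric. The bias is a case term minus a control term, and both terms lie on one unknown curve. The crude log odds ratios therefore lie on a surface that is symmetric about the causal effect. We prove that, in our model, any non-flat piece of this surface determines its centre. The main tool is the converse of Abel's theorem, which goes back to Lie's work on translation surfaces \citep{griffiths1976,pereira2015}. We know of no earlier use of it in causal inference.

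\subsection{Outline}

Sections~\ref{sec:prelim} and~\ref{sec:noint} set out the model. Section~\ref{sec:main} gives the main theorem, for a scalar confounding score of unknown distribution, and shows that four histories are the minimum. Section~\ref{sec:valid} shows what valid negative controls add. Section~\ref{sec:several} treats categorical and vector confounders, and Section~\ref{sec:est} treats estimation. Section~\ref{sec:num} contains a worked example and Section~\ref{sec:disc} discusses limitations. All proofs are in the appendices.

\section{Method}

\subsection{Preliminary: the odds ratio model and the selected sample}\label{sec:prelim}

Let $V\in\{0,\dots,J-1\}$ be a person's vaccination history, with $0$ as the reference. The leading case is $V=(A,Z)$, where $A$ and $Z$ indicate current and previous vaccination, so that $J=4$. Let $Y$ indicate infection and $S$ indicate selection into the study. Let $U$ be an unmeasured confounder and $W$ a measured variable, both of any dimension. For example, $W$ may consist of study site, test date and earlier diagnoses. Everything is conditional on any further covariates $X$, which we suppress, so effects may vary freely with $X$. We observe $(V,W,Y)$ only when $S=1$.

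\begin{assumption}[Causal conditions]\label{a:causal}
The potential outcomes satisfy $Y=Y(V)$, $Y(j)\indep V\mid U,W$ and $P(V=j\mid U,W)>0$ for every $j$.
\end{assumption}

\begin{assumption}[Homogeneous odds ratio]\label{a:or}
For an unknown real function $\eta$, and with $\beta_0=0$,
\[
\logit P(Y=1\mid V=j,U,W)=\beta_j+\eta(U,W).
\]
\end{assumption}

\begin{assumption}[Selection]\label{a:sel}
For an unknown positive function $\xi$,
\[
P(S=1\mid Y=1,V,U,W)=\xi(U,W)\,P(S=1\mid Y=0,V,U,W).
\]
\end{assumption}

Assumptions~\ref{a:or} and~\ref{a:sel} are Assumptions $3'$ and $2'$ of \citet{li2022a}, with $V$ as the treatment and $W$ among the covariates. They allow selection to depend on vaccination, infection and both kinds of confounder. The target is $\beta=(\beta_1,\dots,\beta_{J-1})$. We write $\theta_j=e^{\beta_j}$ for the conditional causal odds ratio of history $j$, so that its VE on the odds ratio scale is $1-\theta_j$. No coordinate of $\beta$ is restricted. In particular, $Z$ may affect infection and may modify the effect of $A$.

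From here on, all probabilities are conditional on $S=1$. We call $\beta$ \emph{identified} in a model if all members of the model that produce the given law of $(V,W,Y)$ have the same $\beta$.

\subsection{Replacing the exclusion restrictions by a no-interaction condition}\label{sec:noint}

\begin{assumption}[No interaction in vaccine uptake]\label{a:uptake}
There are unknown positive functions $r_j$ and $\varphi_j$, with $\log r_j$ bounded and $r_0=\varphi_0=1$, such that
\[
\frac{P(V=j\mid U,W,Y=0)}{P(V=0\mid U,W,Y=0)}=r_j(U)\,\varphi_j(W).
\]
\end{assumption}

This is a multinomial logistic model for the test-negative controls, with an unspecified main effect for each of $U$ and $W$. The bound on $\log r_j$ need not be known. A valid NCO corresponds to $\varphi_j\equiv1$, and a valid NCE to $\beta_{(a,z)}=\alpha a$. We impose neither.

Let $\nu_y(\cdot\mid w)$ be the law of $U$ given $V=0$, $W=w$ and $Y=y$. Define the observable vectors $m_y(w)$ and $\ell(w)$ in $\R^{J-1}$ by
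\[
m_{y,j}(w)=\log\frac{P(V=j\mid W=w,Y=y)}{P(V=0\mid W=w,Y=y)},\qquad \ell(w)=m_1(w)-m_0(w).
\]
Thus $\ell(w)$ lists the crude log odds ratios in stratum $w$.

\begin{proposition}\label{p:bias}
Under Assumptions~\ref{a:causal}--\ref{a:uptake},
\[
m_{y,j}(w)=y\beta_j+\log\varphi_j(w)+\log\int r_j\,d\nu_y(\cdot\mid w),
\]
and therefore
\begin{equation}\label{eq:bias}
\ell_j(w)=\beta_j+\log\int r_j\,d\nu_1(\cdot\mid w)-\log\int r_j\,d\nu_0(\cdot\mid w).
\end{equation}
Conversely, suppose that an observed law with all $P(V=j,Y=y\mid W)>0$ satisfies~\eqref{eq:bias} for some $(\beta,r,\nu_0,\nu_1)$, where $\log r$ is bounded and $\nu_0(\cdot\mid w)$ and $\nu_1(\cdot\mid w)$ have the same null sets. Then it is produced by a law that satisfies Assumptions~\ref{a:causal}--\ref{a:uptake} with these components.
\end{proposition}

Equation~\eqref{eq:bias} is the familiar bias formula of sensitivity analysis. The converse shows that the observed data impose no other constraint. The proof is in Appendix~\ref{app:bias}.

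\subsection{Identification under a scalar confounding score}\label{sec:main}

Some limit on the complexity of $U$ is needed. Our main result lets $U$ act on vaccination through arbitrary bounded functions $\log r_j$, but links it to $W$ and $Y$ through one score.

\begin{assumption}[Scalar confounding score]\label{a:tilt}
There are a probability law $\nu$ and real functions $T,\lambda_0,\lambda_1$, all unknown, such that
\[
\nu_y(du\mid w)\propto\exp\{\lambda_y(w)T(u)\}\,\nu(du),
\]
and $\int\exp(|T|^{1+\delta})\,d\nu<\infty$ for some $\delta>0$.
\end{assumption}

Under Assumption~\ref{a:tilt}, the log odds of testing positive is linear in $T(U)$, with an intercept and slope that may depend on $W$ in any way. The assumption is automatic for a binary $U$ that takes both values in every stratum. It also holds if each $\nu_y(\cdot\mid w)$ is normal, with an arbitrary mean and a common variance. Apart from the tail condition, the distribution of the score is unrestricted.

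Define the \emph{bias curve} $b:\R\to\R^{J-1}$ by
\begin{equation}\label{eq:curve}
b_j(t)=\log\frac{\int r_j\,e^{tT}\,d\nu}{\int e^{tT}\,d\nu}.
\end{equation}
Equation~\eqref{eq:bias} becomes
\begin{equation}\label{eq:surface}
\ell(W)=\beta+b\{\lambda_1(W)\}-b\{\lambda_0(W)\}.
\end{equation}
So $\ell(W)$ lies on the surface $\{\beta+b(t)-b(s):s,t\in\R\}$. Exchanging $s$ and $t$ reflects this surface through $\beta$. The difficulty is that $b$, $\lambda_0$ and $\lambda_1$ are all unknown functions, and the data may cover only a small patch far from $\beta$.

\begin{assumption}[Variation of the crude odds ratios]\label{a:vary}
The law of $\ell(W)$ is concentrated neither on a set of zero area (two-dimensional Hausdorff measure) nor on a two-dimensional affine plane.
\end{assumption}

Unlike completeness, Assumption~\ref{a:vary} concerns only the observed law. It asks that $W$ move the latent composition of cases and that of controls separately. It requires $W$ to have continuous components and $J\ge4$.

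\begin{theorem}[Identification without negative controls]\label{t:main}
In the model given by Assumptions~\ref{a:causal}--\ref{a:tilt}, the vector $\beta$ is identified at every observed law that satisfies Assumption~\ref{a:vary}.
\end{theorem}

The theorem has no exceptional set of parameters. It needs no bridge function, no rare infection and no stratum free of confounding. The proof, in Appendix~\ref{app:main}, has two steps. The first shows that the patch determines its case arc and its control arc, up to translations and a joint reflection. The second shows that the two arcs can be placed on a single bias curve in only one relative position.

\begin{example}[A continuous confounder]\label{ex:normal}
Let $J=4$, $T(u)=u$ and $\nu=N(0,1)$. Let $r_j(u)=1+\kappa_jI(u>u_j)$, with $\kappa_j>0$ and distinct thresholds $u_j$. Then $b_j(t)=\log\{1+\kappa_j\Phi(t-u_j)\}$, where $\Phi$ is the standard normal distribution function. The three derivatives $\dot b_j$ decay at different rates as $t\to-\infty$, so $b$ is not a plane curve.

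For any bias curve that is not planar, $(s,t)\mapsto b(t)-b(s)$ is an immersion outside a null set, and the preimage of a plane is null. Assumption~\ref{a:vary} therefore holds whenever $\{\lambda_0(W),\lambda_1(W)\}$ has a density on $\R^2$, however small its support.
\end{example}

With fewer than four histories the same model says nothing about the effect.

\begin{theorem}[Three histories are not enough]\label{t:three}
Let $J\le3$. Take any observed law with all $P(V=j,Y=y\mid W)>0$ and with $\ell$ bounded. For every $\beta^*\in\R^{J-1}$, this law is produced by a member of the model given by Assumptions~\ref{a:causal}--\ref{a:tilt} whose effect is $\beta^*$.
\end{theorem}

We prove Theorem~\ref{t:three} in Appendix~\ref{app:three}.

\subsection{What valid negative controls add}\label{sec:valid}

If $W$ is a valid NCO, then $m_y(W)=y\beta+b\{\lambda_y(W)\}$. The controls now trace the bias curve itself, and the cases trace its translate by $\beta$.

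\begin{theorem}\label{t:valid}
Consider the model given by Assumptions~\ref{a:causal}--\ref{a:tilt} with $\varphi_j\equiv1$. Suppose that neither $m_0(W)$ nor $m_1(W)$ is concentrated on a countable set.
\begin{enumerate}
\item[(a)] If $m_0(W)$ is not concentrated on a line, then $\beta$ is identified.
\item[(b)] If $V=(A,Z)$ and the model also imposes $\beta_{(a,z)}=\alpha a$, then $\alpha$ is identified whenever $Z$ and $W$ are dependent given $A$ and $Y=0$.
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:valid}. Part (a) can apply with three histories. Part (b) allows a binary NCE with a continuous confounder. A treatment bridge function would exist in that setting only if $1/P(A=a\mid U,Y=0)$ happened to be affine in $P(Z=1\mid A=a,U)$.

Theorems~\ref{t:main} and~\ref{t:valid} show what replaces each exclusion restriction. With both restrictions, it suffices that the bias curve moves the distribution of $Z$. Without the NCE restriction, it suffices that the curve has curvature. Without either, torsion suffices, together with two-dimensional variation across strata.

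\subsection{Accounting for several unmeasured confounders}\label{sec:several}

We now drop Assumption~\ref{a:tilt} and suppose instead that $U$ has at most $k$ classes, for a known $k\ge2$. Its relation to $W$ and $Y$ is then arbitrary. Let $R$ be the $J\times k$ matrix with entries $r_j(u)$, and let $c_y(w)$ be the probability vector $\nu_y(\cdot\mid w)$. With $o_0=1$ and $o_j(w)=e^{\ell_j(w)}$, Equation~\eqref{eq:bias} reads
\begin{equation}\label{eq:cat}
\diag\{o(w)\}\,R\,c_0(w)=\diag(\theta)\,R\,c_1(w).
\end{equation}
When $J=2k$, every $o(w)$ is therefore a zero of the polynomial
\begin{equation}\label{eq:H}
H_{\theta,R}(o)=\det\bigl[\diag(o)R\ \big|\ \diag(\theta)R\bigr]=\sum_{|I|=k}q_I\prod_{j\in I}o_j ,
\end{equation}
which does not depend on $w$. Similar determinants are used to eliminate unknown points in multiple view geometry \citep{hartley2009}.

\begin{theorem}[A categorical confounder]\label{t:cat}
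Consider the model given by Assumptions~\ref{a:causal}--\ref{a:uptake} with at most $k$ classes. Let $W$ take $L<\infty$ values, and suppose that every set of at most $k$ rows of the true $R$ is linearly independent. The following hold for Lebesgue almost every choice of the true vectors $c_y(w)$.
\begin{enumerate}
\item[(a)] If $J\ge2k$ and $L\ge k^2+1$, then $\beta$ is identified. For $J=2k$, the coefficients $q_I$ are identified up to a common factor, and
\begin{equation}\label{eq:closed}
\frac{\theta_j}{\theta_{j'}}=\left|\frac{q_{K\cup\{j'\}}\;q_{K'\cup\{j'\}}}{q_{K\cup\{j\}}\;q_{K'\cup\{j\}}}\right|^{1/2}
\end{equation}
for $j\ne j'$ and any split of the other histories into sets $K,K'$ of size $k-1$.
\item[(b)] If $J\le2k-1$, then every vector in a neighbourhood of $\beta$ is compatible with the observed law.
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:cat}. Competing members of the model are not required to be generic. The usual double negative control analysis of a $k$-class confounder takes a binary $A$ and a $k$-level $Z$, which give exactly $2k$ histories. The same exposure data thus generically suffice without either exclusion restriction, once $W$ has $k^2+1$ levels.

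If several confounders enter log-linearly, the number of histories need only grow with their dimension.

\begin{theorem}[A vector score]\label{t:vec}
Consider Assumptions~\ref{a:causal}--\ref{a:tilt} with $\lambda_y(w)T(u)$ replaced by an inner product in $\R^d$. Here $d$ is known, and $T$ takes values in an unknown finite subset of $\mathbb Z^d$. Suppose that $J\ge2d+2$, that the true support of $T$ affinely spans $\R^d$, and that the true $\{\lambda_0(W),\lambda_1(W)\}$ has a density on $\R^{2d}$. Then $\beta$ is identified for Lebesgue almost every choice of the true masses $\nu(T=x)$ and conditional means $E_\nu(r_j\mid T=x)$ on that support.
\end{theorem}

For example, vaccination status in three seasons gives eight histories. This meets the requirement for three integer-valued confounders with any finite numbers of levels. We prove Theorem~\ref{t:vec} in Appendix~\ref{app:vec}.

\subsection{Estimation and inference}\label{sec:est}

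Suppose that we have $n$ independent observations from the selected population. In the scalar model, fix $M<\infty$ and consider all $(\beta,r,T,\nu)$ for which $|\beta_j|$, $|\log r_j|$ and $|T|$ are at most $M$. Each gives a patch
\[
\Sigma=\{\beta+b(t)-b(s):|s|,|t|\le M\}.
\]
Given a regression estimate $\widehat\ell$, choose a member that minimizes $n^{-1}\sum_i\dist\{\widehat\ell(W_i),\Sigma\}$, and let $\widehat\beta$ be its effect.

In the categorical model with $J=2k$, a direct construction is available.
\begin{enumerate}
\item Compute the sample odds ratios $\widehat o_j(w)$ in each stratum.
\item Form the matrix with entries $\prod_{j\in I}\widehat o_j(w)$, with rows indexed by $w$ and columns by the $k$-sets $I$. Let $\widehat q$ be a unit vector whose image under this matrix is shortest.
\item Substitute $\widehat q$ in~\eqref{eq:closed} and take logarithms to obtain $\widetilde\beta$.
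\end{enumerate}

\begin{theorem}\label{t:est}
(a) Under Assumptions~\ref{a:causal}--\ref{a:vary}, suppose that the truth satisfies the above bounds and $|\lambda_y|\le M$. If $n^{-1}\sum_i\|\widehat\ell(W_i)-\ell(W_i)\|\to0$ in probability, then $\widehat\beta\to\beta$ in probability.

(b) In the setting of Theorem~\ref{t:cat}, let $J=2k$ and $L\ge\binom{2k}{k}-1$. For almost every choice of the $c_y(w)$, $\sqrt n(\widetilde\beta-\beta)$ is asymptotically normal with mean zero and covariance given by the delta method.
\end{theorem}

The proof is in Appendix~\ref{app:est}. Both statements are pointwise in the true law.

\section{Numerical Illustration}\label{sec:num}

Let histories $0,1,2,3$ denote no vaccination, previous season only, current season only, and both seasons. Take $\theta=(1,0.8,0.5,0.4)$, so that previous vaccination is protective and is not a valid NCE. Let $U$ be binary, with $r_j(0)=1$ and $r_j(1)=2^j$, and put $p_y(w)=\nu_y(\{1\}\mid w)$. The functions $\varphi_j$ may be anything. Table~\ref{tab} gives the exact crude odds ratios in five strata.

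\begin{table}[ht]
\centering
\caption{Population odds ratios relative to no vaccination.}\label{tab}
\begin{tabular}{ccc|ccc}
\hline
$w$ & $p_0(w)$ & $p_1(w)$ & $o_1(w)$ & $o_2(w)$ & $o_3(w)$\\
\hline
1 & 0.1 & 0.3 & 52/55 & 19/26 & 62/85\\
2 & 0.1 & 0.6 & 64/55 & 14/13 & 104/85\\
3 & 0.2 & 0.5 & 1 & 25/32 & 3/4\\
4 & 0.3 & 0.9 & 76/65 & 37/38 & 146/155\\
5 & 0.5 & 0.8 & 24/25 & 17/25 & 44/75\\
\hline
\end{tabular}
\end{table}

The crude VE of current vaccination, $1-o_2(w)$, ranges from $-8\%$ to $32\%$. No weighted average over strata comes near the true value of $50\%$. The five linear equations $H\{o(w)\}=0$ use only the last three columns, and they determine $H$ up to scale:
\[
H(o)=20o_0o_1-144o_0o_2+140o_0o_3+140o_1o_2-225o_1o_3+80o_2o_3 .
\]
Formula~\eqref{eq:closed} then gives
\[
\theta_1=\sqrt{\tfrac{144\cdot140}{140\cdot225}}=0.8,\qquad
\theta_2=\sqrt{\tfrac{20\cdot140}{140\cdot80}}=0.5,\qquad
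\theta_3=\sqrt{\tfrac{20\cdot144}{225\cdot80}}=0.4 .
\]
This is a population calculation. The linear system is poorly conditioned, and a very large sample would be needed to reproduce it.

\section{Discussion}\label{sec:disc}

A homogeneous odds ratio is usually assumed in a TND in order to carry the effect from tested patients to the population. Our results show that it also carries information about confounding. If the causal effect is the same in every stratum, differences between crude odds ratios are differences in bias. Under the conditions above, their pattern determines the bias itself, including the part that all strata share.

The gain has a price. Our model and that of \citet{li2022a} are not nested, since we restrict the latent structure where they restrict the auxiliary variables. Assumptions~\ref{a:or} and~\ref{a:uptake} depend on the logistic scale. True effect modification by $W$ would be read as confounding, so suspected modifiers belong in $X$. The model can be refuted, because~\eqref{eq:surface} confines a vector of dimension $J-1$ to a surface.

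The method also needs the crude odds ratios to vary. If $\ell$ is constant, a binary confounder with $p_0$ near $0$, $p_1$ near $1$ and suitable $r_j$ can produce any bias. The method therefore cannot certify that confounding is absent. Moreover, Theorem~\ref{t:main} is a uniqueness result that uses analytic continuation. This is why Theorem~\ref{t:est}(a) imposes bounds, and we obtain no rate of convergence there. When valid negative controls are available, they should be used.

Two questions remain open. One is the best attainable rate in the scalar model. The other is whether Theorem~\ref{t:vec} extends to continuous vector scores, since the second step of our proof of Theorem~\ref{t:main} is specific to one complex variable.

\appendix

\section{Proof of Proposition~\ref{p:bias}}\label{app:bias}

By Assumptions~\ref{a:or} and~\ref{a:sel}, the log odds of $Y=1$ in the selected population, given $(V=j,U,W)$, is $\beta_j+\eta+\log\xi$. The symmetry of the odds ratio and Assumption~\ref{a:uptake} give
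\[
P(V=j\mid U,W,Y=y)=e^{y\beta_j}r_j(U)\varphi_j(W)\,P(V=0\mid U,W,Y=y).
\]
Average over $U$ given $(W,Y=y)$ and divide by $P(V=0\mid W,Y=y)$. This proves the first part.

For the converse, draw $(V,W,Y)$ from the observed law. Given $(j,w,y)$, draw $U$ from the law proportional to $r_j\,d\nu_y(\cdot\mid w)$, and set $S\equiv1$. By Bayes' rule, Assumption~\ref{a:uptake} holds with $\varphi_j(w)=e^{m_{0,j}(w)}/\int r_j\,d\nu_0(\cdot\mid w)$. By Bayes' rule and~\eqref{eq:bias},
\[
\logit P(Y=1\mid V=j,u,w)=\beta_j+\logit P(Y=1\mid V=0,w)+\log\frac{d\nu_1}{d\nu_0}(u\mid w).
\]
This is Assumption~\ref{a:or}, and Assumption~\ref{a:sel} is trivial. Generating the potential outcomes from this regression with an independent uniform variable gives Assumption~\ref{a:causal}.\qed

\section{Proof of Theorem~\ref{t:main}}\label{app:main}

We use three published results.

\begin{fact}[Converse of Abel's theorem]\label{f:abel}
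Let $C_1,\dots,C_4$ be germs of smooth holomorphic curves in $\PP^2(\C)$ that cross a line $L_0$ transversally at distinct points. Let $\omega_i$ be a nonzero holomorphic $1$-form on $C_i$, and put $p_i(L)=L\cap C_i$ for lines $L$ near $L_0$. If $\sum_ip_i^*\omega_i=0$, then the germs lie on an algebraic curve of degree four, and one rational $1$-form on $\PP^2$ restricts to $\omega_i$ on every $C_i$.
\end{fact}

\begin{fact}\label{f:ef}
If $\phi$ is meromorphic on $\C$ and not of order zero, and $h$ is entire and transcendental, then $\phi\circ h$ has infinite order.
\end{fact}

\begin{fact}\label{f:strat}
The zero set of a real analytic map on a Euclidean space is a countable union of connected analytic submanifolds.
\end{fact}

For Fact~\ref{f:abel} see \citet{griffiths1976} or \citet[Chapter 4]{pereira2015}. Fact~\ref{f:ef} is due to \citet{edrei1964}. For Fact~\ref{f:strat} see \citet[Section 2]{bierstone1988}.

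\begin{lemma}[The surface determines its generating arcs]\label{l:lie}
Let $b,b^*:\R\to\R^{J-1}$ be real analytic, with $b(\R)$ contained in no two-dimensional affine plane. Suppose that on a nonempty open set of pairs $(s,t)$,
\[
b(t)-b(s)=\text{\rm constant}+b^*\{\tau(s,t)\}-b^*\{\sigma(s,t)\},
\]
with $\sigma$ and $\tau$ analytic. Then on some open rectangle one of $\sigma,\tau$ depends only on $s$, and the other only on $t$.
\end{lemma}

\begin{proof}
After applying a linear map we may assume that the curves lie in $\R^3$ and that the vectors $\dot b(t)$ span $\R^3$. Put $N=\dot b(s)\times\dot b(t)$. The direction of $\dot b$ is not constant, so $\dot b\times\ddot b\not\equiv0$. Since the $\dot b(s)$ span $\R^3$, it follows that $N\cdot\ddot b(t)\not\equiv0$, and likewise $N\cdot\ddot b(s)\not\equiv0$. Restrict to a rectangle on which neither vanishes. Differentiating the hypothesis gives
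\begin{equation}\label{eq:forms}
\dot b(t)\,dt-\dot b(s)\,ds=\dot b^*(\tau)\,d\tau-\dot b^*(\sigma)\,d\sigma .
\end{equation}
The left side has rank two. Hence $\dot b^*(\tau)$ and $\dot b^*(\sigma)$ are independent and orthogonal to $N$. The four points
\[
[\dot b(t)],\quad[\dot b(s)],\quad[\dot b^*(\tau)],\quad[\dot b^*(\sigma)]
\]
of the projective plane thus lie on the line $L(s,t)=\{p:N\cdot p=0\}$.

\emph{Transversality.} Differentiating $N\cdot\dot b(t)=N\cdot\dot b(s)=0$ gives
\[
\partial_tN\cdot\dot b(t)\ne0,\qquad\partial_sN\cdot\dot b(s)\ne0,\qquad\partial_tN\cdot\dot b(s)=\partial_sN\cdot\dot b(t)=0 .
\]
So $N,\partial_sN,\partial_tN$ are independent, and $L(s,t)$ is a local parametrization of the space of lines. If $N\cdot\ddot b^*(\tau)$ vanished at a point, differentiating $N\cdot\dot b^*(\tau)=0$ would make $\dot b^*(\tau)$ orthogonal there to all three vectors, which is impossible. The same holds for $\sigma$. At each of the four points, the curve of tangent directions is therefore immersed and transverse to $L(s,t)$.

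\emph{Case 1: two of the four points coincide identically.} The first two points are distinct, and so are the last two. Suppose that $[\dot b^*(\tau)]\equiv[\dot b(t)]$; the other three possibilities are symmetric. The curve $[\dot b^*]$ is immersed at $\tau$, so $\partial_s\tau=0$. Then~\eqref{eq:forms} takes the form
\[
\kappa(t)\dot b(t)\,dt-\dot b(s)\,ds=-\dot b^*(\sigma)\,d\sigma
\]
for a scalar function $\kappa$. The right side has rank one, so $\kappa=0$. Hence $\partial_t\sigma=0$, which is the claim.

\emph{Case 2: no two coincide identically.} By analyticity, the four points are distinct at some $(s_0,t_0)$. Complexify the four curves of tangent directions near these points. By transversality, the parameters $t,s,\tau,\sigma$ of their intersections with a nearby complex line are holomorphic functions of that line. Equation~\eqref{eq:forms} holds on an open set of real lines, and hence for all nearby complex lines.

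Choose $a\in\R^3$ orthogonal to none of the four vectors at $(s_0,t_0)$. Fact~\ref{f:abel} applies to the forms
\[
a\cdot\dot b(t)\,dt,\qquad-a\cdot\dot b(s)\,ds,\qquad-a\cdot\dot b^*(\tau)\,d\tau,\qquad a\cdot\dot b^*(\sigma)\,d\sigma,
\]
so they are restrictions of one rational form. Its pullback under $x\mapsto[\dot b(x)]$ is $\{F(x)/G(x)\}\,dx$, where $F$ and $G$ are complex-valued analytic functions on all of $\R$ and $G\not\equiv0$. We have $F=G\,a\cdot\dot b$ near $t_0$ and $F=-G\,a\cdot\dot b$ near $s_0$. Both identities extend to $\R$, so $a\cdot\dot b\equiv0$. This contradicts the choice of $a$, and Case 2 cannot occur.
\end{proof}

In what follows, products, logarithms and exponentials of vectors are taken coordinatewise.

\begin{lemma}[The arcs fit together in one way]\label{l:period}
Let $f$ and $g$ be vectors of $J-1$ meromorphic functions on $\C$, finite and positive on $\R$. Suppose that the coordinates of $f$ have finite order, that $\log f$ is bounded on $\R$, and that $\log f(\R)$ lies in no line. For $y=0,1$, suppose that $g\circ\mu_y=e^{\gamma_y}f$ on some open real interval, where $\mu_y$ is analytic and $\gamma_y\in\R^{J-1}$. Then $\gamma_0=\gamma_1$.
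\end{lemma}

\begin{proof}
Let $\mathcal M=\{\PP^1(\C)\}^{J-1}$, and let $\mathcal R$ be the set of irreducible germs of analytic curves in $\mathcal M$. Each germ has an injective holomorphic parametrization, unique up to a change of parameter. These parametrizations are charts that make each component of $\mathcal R$ a Riemann surface. This is Weierstrass's construction of an analytic configuration \citep{weyl1955}. A nonconstant holomorphic map from a plane domain to $\mathcal M$ lifts holomorphically to $\mathcal R$, by sending a point to the image of the map's germ there. Holomorphic and antiholomorphic automorphisms of $\mathcal M$ act on $\mathcal R$.

Let $\mathcal S$ be the component that contains the lift of $f$. Since $f$ is nonconstant, so are $g$ and $\mu_y$. The identities $g\circ\mu_y=e^{\gamma_y}f$ extend to complex neighbourhoods. The lift of $g$ has connected image and therefore meets both $e^{\gamma_0}\mathcal S$ and $e^{\gamma_1}\mathcal S$ only if these components are equal. Thus multiplication by $e^\gamma$, where $\gamma=\gamma_1-\gamma_0$, is an automorphism of $\mathcal S$. Suppose that $\gamma\ne0$.

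There is a nonconstant holomorphic map from $\C$ to $\mathcal S$. By uniformization and Liouville's theorem, the universal cover $\widetilde{\mathcal S}$ is $\C$ or $\PP^1$. Let $\phi:\widetilde{\mathcal S}\to\mathcal M$ be the projection. Lifting to the cover gives a nonconstant holomorphic $h:\C\to\widetilde{\mathcal S}$ and a M\"obius automorphism $\psi$ of $\widetilde{\mathcal S}$ with
\[
f=\phi\circ h,\qquad\phi\circ\psi=e^\gamma\phi .
\]

\emph{Step 1: $\psi$ is a translation of $\C$.} Suppose that $\psi$ has a fixed point in $\widetilde{\mathcal S}$, with derivative $a$ there. If $\phi_j$ has a Laurent series starting in degree $n_j$ at this point, then $a^{n_j}=e^{\gamma_j}$. As $\gamma\ne0$, we get $|a|\ne1$, so $\psi(z)=az$ in a suitable M\"obius coordinate. Comparing Laurent coefficients shows that each $\phi_j$ is a constant multiple of $z^{n_j}$. Then $\log f(\R)$ lies on a line with direction $(n_j)$, contrary to hypothesis. So $\psi$ has no fixed point. This forces $\widetilde{\mathcal S}=\C$ and $\psi(z)=z+p$ with $p\ne0$.

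\emph{Step 2: $h$ is a polynomial.} Take $j$ with $\gamma_j\ne0$, so that $\phi_j$ is nonconstant. If $\phi_j$ has a zero or a pole, it has an arithmetic progression of them. Otherwise it is the exponential of a nonconstant entire function. In both cases its order is at least one. Since $f_j$ has finite order, Fact~\ref{f:ef} shows that $h$ is a polynomial.

\emph{Step 3: contradiction with boundedness.} Because $f(\bar z)=\overline{f(z)}$, complex conjugation preserves $\mathcal S$ and fixes the lift of $f$ at $0$. Lift it to an antiholomorphic automorphism $\chi$ of $\C$ that fixes $h(0)$. By uniqueness of lifts, $\chi\{h(z)\}=h(\bar z)$, so $\chi$ fixes all of $h(\R)$. Choose an affine coordinate in which two of these fixed points are $0$ and $1$. Then $\chi(z)=\bar z$, the polynomial $h$ is real, and $\phi(\bar z)=\overline{\phi(z)}$.

Conjugating $\phi(z+p)=e^\gamma\phi(z)$ gives $\phi(z+\bar p)=e^\gamma\phi(z)$. Therefore
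\[
\phi(z+2\operatorname{Re}p)=e^{2\gamma}\phi(z).
\]
Since $\gamma\ne0$, we have $\operatorname{Re}p\ne0$. The set $h(\R)$ contains a half-line, and $\log\phi$ is bounded on it because $\log f$ is bounded on $\R$. Iterating the last identity along this half-line gives a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:main}]
By Young's inequality and the tail condition, the two integrals in~\eqref{eq:curve} are entire functions of $t$, bounded by $C\exp(C|t|^{1+1/\delta})$ for some $C$. So $f=e^b$ extends to a vector of meromorphic functions of finite order. Also $b$ is analytic on $\R$, and it is bounded because $\log r$ is. By~\eqref{eq:surface} and Assumption~\ref{a:vary}, $b(\R)$ lies in no plane.

Let a second member of the model, with effect $\beta^*$ and bias curve $b^*$, give the same observed law. Consider the analytic set
\[
\mathcal Z=\{(s,t,\sigma,\tau)\in\R^4:\beta+b(t)-b(s)=\beta^*+b^*(\tau)-b^*(\sigma)\},
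\]
and let $\Lambda$ be its projection on $(s,t)$. Almost surely $\ell(W)$ lies in the image of $\Lambda$ under the locally Lipschitz map $(s,t)\mapsto\beta+b(t)-b(s)$. By Assumption~\ref{a:vary}, $\Lambda$ has positive Lebesgue measure. By Fact~\ref{f:strat} and Sard's theorem, the projection is a submersion at some point of an analytic submanifold contained in $\mathcal Z$. It therefore has a local analytic section $\sigma(s,t),\tau(s,t)$, and Lemma~\ref{l:lie} applies.

Suppose first that $\tau=\tau(t)$ and $\sigma=\sigma(s)$. Then
\[
\beta-\beta^*=[b^*\{\tau(t)\}-b(t)]-[b^*\{\sigma(s)\}-b(s)]
\]
on a rectangle, so the two brackets are constants $\gamma_1$ and $\gamma_0$. Lemma~\ref{l:period} with $g=e^{b^*}$ gives $\gamma_1=\gamma_0$, that is, $\beta=\beta^*$. If instead $\tau=\tau(s)$ and $\sigma=\sigma(t)$, exchange their roles and use the same argument with $-b^*$ and $g=e^{-b^*}$.
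\end{proof}

\section{Proof of Theorem~\ref{t:three}}\label{app:three}

Let $J=3$. The case $J=2$ follows by adding a zero coordinate to $\ell-\beta^*$ and discarding it at the end. Choose $B$ with $\|\ell(w)-\beta^*\|_\infty\le B-2$ for all $w$. Take a bounded Lipschitz curve $\zeta:\R\to\R^2$ with
\[
\zeta(x)=(x,0),\qquad\zeta(3B+x)=(0,-x)\qquad\text{for }|x|\le B .
\]
Set $T(u)=u$, $\nu=N(0,\epsilon^2)$ and $r_j=e^{\zeta_j}$, and let $b^*$ be the resulting bias curve. Tilting $\nu$ by $x/\epsilon^2$ gives $N(x,\epsilon^2)$. For small $\epsilon$ we therefore have $\|b^*(x/\epsilon^2)-\zeta(x)\|_\infty\le1$ for all $x$. The continuous map
\[
G(x_1,x_2)=b^*(x_1/\epsilon^2)-b^*\{(3B+x_2)/\epsilon^2\}
\]
is then within $2$ of the identity on $[-B,B]^2$.

For each $w$, the map $x\mapsto x-G(x)+\ell(w)-\beta^*$ sends this square into itself. Brouwer's theorem gives a solution of $G(x)=\ell(w)-\beta^*$, and the lexicographically smallest solution is measurable in $w$. Put $\lambda_1(w)=x_1/\epsilon^2$ and $\lambda_0(w)=(3B+x_2)/\epsilon^2$. Then~\eqref{eq:bias} holds with effect $\beta^*$, and Proposition~\ref{p:bias} finishes the proof.\qed

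\section{Proof of Theorem~\ref{t:valid}}\label{app:valid}

Let $(\beta^*,b^*)$ come from a second member of the model with the same observed law. For each $y$, the analytic set
\[
\{(t,\mu):b^*(\mu)=b(t)+y(\beta-\beta^*)\}
\]
has an uncountable projection on $t$. By Fact~\ref{f:strat}, $t$ is nonconstant on some connected analytic submanifold contained in it. So there is a local analytic solution $\mu_y(t)$. In case (a), $b(\R)$ lies in no line. Lemma~\ref{l:period} with $\gamma_y=y(\beta-\beta^*)$ gives $\beta=\beta^*$.

For (b), it remains to treat the case in which $m_0(W)$ is concentrated on a line $\mathcal L$. Both $b$ and $b^*$ meet $\mathcal L$ at uncountably many parameter values, so by analyticity both lie in $\mathcal L$. Then $m_1(W)$ lies in both $\beta+\mathcal L$ and $\beta^*+\mathcal L$, so $\beta-\beta^*$ is parallel to $\mathcal L$. If $\alpha\ne\alpha^*$, it follows that $m_{0,(a,z)}(W)=\kappa_{a,z}+a\,h(W)$ for some constants $\kappa_{a,z}$ and some function $h$. This means that $Z\indep W\mid A,Y=0$, contrary to hypothesis.\qed

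\section{Proof of Theorem~\ref{t:cat}}\label{app:cat}

Rescaling $c_0$ or $c_1$ in~\eqref{eq:cat} only rescales $o$. We may therefore drop the normalizations of $c_y$ and $o$. Let $\mathcal O\subset\C^J$ be the set of vectors $\theta\,(Rc_1)/(Rc_0)$, where $c_0,c_1\in\C^k$ and $Rc_0$ has no zero entry.

\emph{Step 1: a dimension count.} Let $J\ge k$. Suppose that $o\in\C^J$ satisfies~\eqref{eq:cat} for some $(c_0,c_1)\ne0$. Then $c_0\ne0$, because $R$ has full column rank. Let $i$ be the number of zero entries of $Rc_0$, so that $i\le k-1$. If $i=0$, then $o\in\mathcal O$. Otherwise $c_0$ and $c_1$ both lie in the $(k-i)$-dimensional kernel of those $i$ rows. The pair $(c_0,c_1)$, up to a common factor, determines the other entries of $o$. All such $o$ thus lie in a finite union of varieties of dimension at most
\[
i+2(k-i)-1\le2k-2 .
\]

\emph{Step 2: part (b).} If $J=2k-1$, every $o$ admits a nonzero solution $(c_0,c_1)$. By Step 1, $\mathcal O$ is dense in $\C^J$. The rational map $(c_0,c_1)\mapsto o$ is therefore a submersion outside a proper algebraic set. For smaller $J$ the same follows by appending generic positive rows to $R$ and projecting. For almost all $c_y(w)$, any sufficiently small change in $\beta$ can thus be offset by changing the $c_y(w)$ in each of the finitely many strata. Proposition~\ref{p:bias} gives (b).

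For (a) it suffices to treat $J=2k$, since we can apply that case to each set of $2k$ histories that contains $0$. Write $H=H_{\theta,R}$.

\emph{Step 3: symmetry of the coefficients.} Let $\Delta_I$ be the minor of $R$ with rows $I$, and put $\theta^I=\prod_{j\in I}\theta_j$. Laplace expansion of~\eqref{eq:H} gives $q_I=\pm\Delta_I\Delta_{I^c}\theta^{I^c}\ne0$. Hence
\begin{equation}\label{eq:sym}
|q_I|\,\theta^I=|q_{I^c}|\,\theta^{I^c}.
\end{equation}
Multiplying the instances $I=K\cup\{j\}$ and $I=K'\cup\{j\}$ gives~\eqref{eq:closed}.

\emph{Step 4: $H$ is the only equation of degree $k$.} The polynomial $H$ is homogeneous and has degree one in each variable. In a nontrivial factorization, the factors would be homogeneous in complementary sets of variables. Then $|I\cap D|$ would be the same for all $k$-sets $I$, for some nonempty proper subset $D$ of the histories. This is false, so $H$ is irreducible.

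The hypersurface $\{H=0\}$ has dimension $2k-1$, so by Step 1 the set $\mathcal O$ is Zariski dense in it. Consequently, if $H'$ is a form of degree $k$ that is not proportional to $H$, then $H'\{\theta(Rc_1)/(Rc_0)\}\ne0$ for almost every real positive $(c_0,c_1)$.

\emph{Step 5: $k^2+1$ strata single out $H$.} Let $\mathcal W_0$ be the Zariski closure, in the complex projective space of forms, of all $H_{\theta',R'}$ with $\theta'$ positive and all maximal minors of $R'$ nonzero. Rescaling $\theta'$, rescaling the rows of $R'$, or multiplying $R'$ on the right by an invertible matrix changes $H_{\theta',R'}$ only by a factor. We may thus take $\theta'_0=1$, the upper $k\times k$ block of $R'$ to be the identity, and the first row and column of its lower block to consist of ones. So
\[
\dim\mathcal W_0\le(2k-1)+(k-1)^2=k^2 .
\]

We now cut this dimension one stratum at a time, in the spirit of \citet{sontag2002}. Put $\mathcal W_w=\{H'\in\mathcal W_{w-1}:H'\{o(w)\}=0\}$. In each irreducible component of $\mathcal W_{w-1}$ other than $\{H\}$, pick a point different from $H$. By Step 4, for almost every $\{c_0(w),c_1(w)\}$ none of these points lies in $\mathcal W_w$. The dimension of every such component therefore drops. By induction and Fubini's theorem, $\mathcal W_{k^2+1}=\{H\}$ for almost every choice of the strata. The exceptional set is semialgebraic and hence measurable.

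\emph{Step 6: arbitrary competitors.} Let $(\theta^*,R^*,c^*)$ give the same observed law. By repeating columns we may assume that $R^*$ has $k$ of them. Choose positive matrices $R^{(i)}\to R^*$ with all maximal minors nonzero. Scale $H_{\theta^*,R^{(i)}}$ to have a unit coefficient vector, and pass to a convergent subsequence with limit $H^*\ne0$.

Then $H^*\in\mathcal W_0$. By continuity, $H^*$ vanishes at every $o(w)$, and its coefficients satisfy~\eqref{eq:sym} with $\theta^*$. Step 5 shows that $H^*$ is proportional to $H$. So~\eqref{eq:closed} holds for both $\theta$ and $\theta^*$, and they are equal.\qed

\section{Proof of Theorem~\ref{t:vec}}\label{app:vec}

Equation~\eqref{eq:surface} holds with $b:\R^d\to\R^{J-1}$, and $e^{b(t)}$ is a rational function of $(e^{t_1},\dots,e^{t_d})$. Put $\Psi(s,t)=b(t)-b(s)$. Consider the following condition.
\begin{quote}
(C) There are points $(s_i,t_i)$, $i=1,\dots,N$, such that the linear system $v=D\Psi(s_i,t_i)x_i$, $i=1,\dots,N$, has only the zero solution $(v,x_1,\dots,x_N)$.
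\end{quote}
Equivalently, $D\Psi$ has rank $2d$ somewhere, and its images at the points of rank $2d$ have only $0$ in common.

\emph{Condition (C) implies identification.} Let $\mathcal V$ be the Zariski closure of the image of $e^\Psi$ in $(\C\setminus\{0\})^{J-1}$. It is irreducible, has dimension $2d$, and is invariant under $x\mapsto1/x$. A competitor gives a variety $\mathcal V^*$ with the same properties, except that its dimension is at most $2d$.

Since $\{\lambda_0(W),\lambda_1(W)\}$ has a density, a polynomial that vanishes almost surely at $e^{\ell(W)}$ vanishes on $e^\beta\mathcal V$. So $e^\beta\mathcal V\subset e^{\beta^*}\mathcal V^*$, and the two are equal by dimension and irreducibility. With $v=\beta-\beta^*$, we get $\mathcal V^*=e^v\mathcal V$. Inversion gives $\mathcal V^*=e^{-v}\mathcal V$ as well, so $e^{2v}\mathcal V=\mathcal V$.

Let $x\in\mathcal V$ and let the polynomial $F$ vanish on $\mathcal V$. The function $a\mapsto F(e^{av}x)$ is a finite sum of exponentials with real exponents. It vanishes at all even integers and hence identically. Thus $e^{av}\mathcal V=\mathcal V$ for all real $a$. It follows that $v$ lies in the image of $D\Psi$ wherever the rank is $2d$ and $e^\Psi$ is a smooth point of $\mathcal V$. Such points are dense, so by continuity the same holds at every point of rank $2d$. Condition (C) gives $v=0$.

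\emph{Condition (C) holds almost everywhere.} For fixed $(s_i,t_i)$, the maximal minors of the system in (C) are rational functions of the masses and conditional means. They remain defined when some masses are zero. It is therefore enough to verify (C) at one such parameter value.

Put all the mass on $k=d+1$ affinely independent support points, and choose $R$ as in Theorem~\ref{t:cat}. The tilts then parametrize the open simplex. By Step 4 of Appendix~\ref{app:cat}, $D\Psi$ has rank $2k-2=2d$ almost everywhere. Suppose that $v$ lies in all these images, and set $v_0=0$. For any $2k$ histories that include $0$, the form $\sum_jv_jo_j\,\partial H/\partial o_j$ then vanishes on $\mathcal O$. By Step 4 it is a multiple of $H$. Hence $\sum_{j\in I}v_j$ is the same for all $k$-sets $I$ of these histories, and $v_j=v_0=0$ for each of them. So $v=0$.\qed

\section{Proof of Theorem~\ref{t:est}}\label{app:est}

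(a) The curve $b$ depends only on the images $\rho_j$ of the measures $r_j\,d\nu$ under $T$. Here $\rho_0$ is a probability law on $[-M,M]$ and $e^{-M}\rho_0\le\rho_j\le e^M\rho_0$. The set of all $(\beta,\rho)$ is compact and metrizable under weak convergence. On it, $b$ varies continuously in the uniform norm on $[-M,M]$, so $\Sigma$ varies continuously in Hausdorff distance.

By the uniform law of large numbers, $n^{-1}\sum_i\dist\{\ell(W_i),\Sigma\}$ converges uniformly to the continuous function $Q=E\dist\{\ell(W),\Sigma\}$. Distance is $1$-Lipschitz, so the same holds in probability with $\widehat\ell$ in place of $\ell$. At the truth $Q=0$. If $Q=0$ at $(\beta^*,\rho^*)$, then $\ell(W)$ lies on the corresponding patch almost surely, and the proof of Theorem~\ref{t:main} gives $\beta^*=\beta$. By compactness, $Q$ is bounded away from zero on $\{\|\beta^*-\beta\|\ge\epsilon\}$ for each $\epsilon>0$. Consistency follows.

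(b) The population version of the matrix annihilates $q$. By Step 4 of Appendix~\ref{app:cat}, each generic row lowers the dimension of the kernel by one until only the span of $q$ remains. This takes $\binom{2k}{k}-1$ rows. Zero is then a simple eigenvalue of the Gram matrix. Near the truth, $\widehat q$ is therefore a smooth function of the cell frequencies, up to sign. All $q_I$ are nonzero, so $\widetilde\beta$ is also a smooth function of them, and the delta method applies.\qed

\begin{thebibliography}{99}

\bibitem[Bierstone and Milman(1988)]{bierstone1988} Bierstone, E. and Milman, P. D. (1988). Semianalytic and subanalytic sets. \emph{Publications Math\'ematiques de l'IH\'ES} 67, 5--42.

\bibitem[D'Amour(2019)]{damour2019} D'Amour, A. (2019). On multi-cause causal inference with unobserved confounding: counterexamples, impossibility, and alternatives. arXiv:1902.10286.

\bibitem[Edrei and Fuchs(1964)]{edrei1964} Edrei, A. and Fuchs, W. H. J. (1964). On the zeros of $f(g(z))$ where $f$ and $g$ are entire functions. \emph{Journal d'Analyse Math\'ematique} 12, 243--255.

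\bibitem[Griffiths(1976)]{griffiths1976} Griffiths, P. A. (1976). Variations on a theorem of Abel. \emph{Inventiones Mathematicae} 35, 321--390.

\bibitem[Hartley and Schaffalitzky(2009)]{hartley2009} Hartley, R. and Schaffalitzky, F. (2009). Reconstruction from projections using Grassmann tensors. \emph{International Journal of Computer Vision} 83, 274--293.

\bibitem[Hui and Walter(1980)]{hui1980} Hui, S. L. and Walter, S. D. (1980). Estimating the error rates of diagnostic tests. \emph{Biometrics} 36, 167--171.

\bibitem[Jackson and Nelson(2013)]{jackson2013} Jackson, M. L. and Nelson, J. C. (2013). The test-negative design for estimating influenza vaccine effectiveness. \emph{Vaccine} 31, 2165--2168.

\bibitem[Kong et~al.(2022)]{kong2022} Kong, D., Yang, S. and Wang, L. (2022). Identifiability of causal effects with multiple causes and a binary outcome. \emph{Biometrika} 109, 265--272.

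\bibitem[Kuroki and Pearl(2014)]{kuroki2014} Kuroki, M. and Pearl, J. (2014). Measurement bias and effect restoration in causal inference. \emph{Biometrika} 101, 423--437.

\bibitem[Li et~al.(2022a)]{li2022a} Li, K. Q., Shi, X., Miao, W. and Tchetgen Tchetgen, E. (2022a). Double negative control inference in test-negative design studies of vaccine effectiveness. arXiv:2203.12509.

\bibitem[Li et~al.(2022b)]{li2022b} Li, K. Q., Shi, X., Miao, W. and Tchetgen Tchetgen, E. (2022b). Doubly robust proximal causal inference under confounded outcome-dependent sampling. arXiv:2208.01237.

\bibitem[Lin et~al.(1998)]{lin1998} Lin, D. Y., Psaty, B. M. and Kronmal, R. A. (1998). Assessing the sensitivity of regression results to unmeasured confounders in observational studies. \emph{Biometrics} 54, 948--963.

\bibitem[McLean et~al.(2014)]{mclean2014} McLean, H. Q. et al. (2014). Impact of repeated vaccination on vaccine effectiveness against influenza A(H3N2) and B during 8 seasons. \emph{Clinical Infectious Diseases} 59, 1375--1385.

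\bibitem[Miao et~al.(2018)]{miao2018} Miao, W., Geng, Z. and Tchetgen Tchetgen, E. J. (2018). Identifying causal effects with proxy variables of an unmeasured confounder. \emph{Biometrika} 105, 987--993.

\bibitem[Park et~al.(2024)]{park2024} Park, C., Richardson, D. B. and Tchetgen Tchetgen, E. J. (2024). Single proxy control. \emph{Biometrics} 80(2).

\bibitem[Pereira and Pirio(2015)]{pereira2015} Pereira, J. V. and Pirio, L. (2015). \emph{An Invitation to Web Geometry}. Springer.

\bibitem[Rigobon(2003)]{rigobon2003} Rigobon, R. (2003). Identification through heteroskedasticity. \emph{Review of Economics and Statistics} 85, 777--792.

\bibitem[Rosenbaum and Rubin(1983)]{rosenbaum1983} Rosenbaum, P. R. and Rubin, D. B. (1983). Assessing sensitivity to an unobserved binary covariate in an observational study with binary outcome. \emph{Journal of the Royal Statistical Society, Series B} 45, 212--218.

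\bibitem[Saha et~al.(2026)]{saha2026} Saha, A., Bates, S. and Shah, D. (2026). Causal inference with categorical unobserved confounder via mixture learning. arXiv:2605.19006.

\bibitem[Schlesselman(1978)]{schlesselman1978} Schlesselman, J. J. (1978). Assessing effects of confounding variables. \emph{American Journal of Epidemiology} 108, 3--8.

\bibitem[Sontag(2002)]{sontag2002} Sontag, E. D. (2002). For differential equations with $r$ parameters, $2r+1$ experiments are enough for identification. \emph{Journal of Nonlinear Science} 12, 553--583.

\bibitem[Sullivan et~al.(2016)]{sullivan2016} Sullivan, S. G., Tchetgen Tchetgen, E. J. and Cowling, B. J. (2016). Theoretical basis of the test-negative study design for assessment of influenza vaccine effectiveness. \emph{American Journal of Epidemiology} 184, 345--353.

\bibitem[Vollmer et~al.(2026)]{vollmer2026} Vollmer, S., Pfister, N. and Weichwald, S. (2026). Identifying causal effects using a single proxy variable. arXiv:2604.09135.

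\bibitem[Weyl(1955)]{weyl1955} Weyl, H. (1955). \emph{Die Idee der Riemannschen Fl\"ache}, 3rd edition. Teubner.

\bibitem[Yu et~al.(2025)]{yu2025} Yu, M., Shi, X. and Tchetgen Tchetgen, E. J. (2025). Fortified proximal causal inference with many invalid proxies. arXiv:2506.13152.

\end{thebibliography}
\end{document}
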